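# A Short Proof of the Rank Criterion for Hierarchical Overlapping Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical overlapping coordination (HOC) with two decompositions minimizes a function by holding two sets of linking variables fixed in turn. For differentiable convex problems with exactly solved subproblems, Michelena, Papalambros, Park, and Kulkarni showed that a regular accumulation point is optimal if a matrix built from the constraint Jacobian and the linking variables has full row rank there. We give a short, self-contained proof under the same hypotheses. One linear system writes a direction as the average of two directions available to the algorithm, and neither of these can decrease the objective. The proof uses no multipliers or cones, and it does not need to know that accumulation points solve the decomposed problems.

## Nomenclature

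| Symbol | Meaning |
|---|---|
| $f,\ g,\ h$ | objective, inequality constraint, and equality constraint functions |
| $H_\alpha,\ H_\beta$ | matrices that select the $\alpha$- and $\beta$-linking variables |
| $J,\ J^E$ | Jacobians at $x^*$ of $(g,h)$ and of $h$ |
| $\hat J$ | submatrix of $J$ whose rows form a basis of its row space |
| $\hat K_{\alpha\beta}$ | matrix obtained by stacking $\hat J$, $H_\alpha$, and $H_\beta$ |
| $T$ | set of indices $i$ with $g_i(x^*)=0$ |
| $x^k,\ x^*$ | $k$th iterate, accumulation point of the iterates |
| $\nabla f,\ \nabla g_i$ | gradients at $x^*$, written as row vectors |

## I. Introduction

A large design problem often separates into small independent problems once a few linking variables are fixed. HOC alternates between different choices of these variables, so that what is frozen in one step can be improved in the next. We consider the problem

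$$\min_{x\in X} f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0. \tag{1}$$

Here $X\subset\mathbb R^n$ is open and convex, $f$ and the finitely many $g_i$ are convex and differentiable on $X$, and $h$ is affine. The method can stall at a nonoptimal point, so a condition on the decompositions is needed.

Michelena et al. [1] gave such a condition: a regular accumulation point solves Problem (1) if $\hat K_{\alpha\beta}$ has full row rank there. This is their main result (Ref. 1, Corollary 4.3) and is Theorem 4.1 below. As they recount, the method is due to Macko and Haimes [2], convergence under linear constraints was studied in Refs. 2 and 3, and a rank test for that case was found by Park et al. [4].

The only earlier proof for nonlinear constraints known to us is that of Ref. 1. It quotes from Ref. 2 the assertion that accumulation points solve both decomposed problems, applies the Lagrange multiplier theorem to each, and intersects the resulting cones. The proof given here compares function values directly. It consists of the two properties in Sec. II.B and the argument following Theorem 4.1.

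The ingredients have precedents. Comparing a trial point with the current or next iterate is a device from the analysis of two-block Gauss–Seidel methods; see Grippo and Sciandrone [5], where the feasible set is a Cartesian product. Splitting a displacement among subspaces is standard for Schwarz methods [6, 7], and the splitting used here is the primal form of the row-space condition of Refs. 1 and 4. Tilting a direction into the feasible region goes back at least to Zoutendijk [8] and to Mangasarian and Fromovitz [9]. Our contribution is to combine these ideas into a direct proof.

## II. Hierarchical Overlapping Coordination

Let $H_\alpha x$ and $H_\beta x$ be the linking variables of two decompositions. *Problem $\alpha$ at $p$* is Problem (1) with the added constraint $H_\alpha x=H_\alpha p$. *Problem $\beta$ at $p$* is defined in the same way. In applications each separates into independent subproblems, but the proofs do not use this structure.

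### A. Generic HOC Algorithm

Choose $x^0$ and set $k=0$.

*Step 1.* Let $x^{k+1}$ be any solution of Problem $\alpha$ at $x^k$.

*Step 2.* Let $x^{k+2}$ be any solution of Problem $\beta$ at $x^{k+1}$.

*Step 3.* Increase $k$ by 2 and return to step 1.

As in Ref. 1, we suppose that these solutions exist. Throughout, $x^*\in X$ is an accumulation point of $\{x^k\}$, that is, of the odd or of the even iterates. It is feasible by continuity.

The point $x^*$ is *regular* if the rows of $J^E$ and the gradients $\nabla g_i$, $i\in T$, are linearly independent. The *rank condition* is that

$$\hat K_{\alpha\beta}=\begin{bmatrix}\hat J\\ H_\alpha\\ H_\beta\end{bmatrix}\quad\text{has full row rank.} \tag{2}$$

### B. Properties of HOC

**Property 1.** *If a feasible point $z$ has the same $\alpha$-linking variables or the same $\beta$-linking variables as some $x^k$, $k\ge1$, then $f(z)\ge f(x^*)$.*

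*Proof.* For $k\ge1$, the point $x^k$ is a candidate in the problem that produces $x^{k+1}$. Thus $f(x^k)$ is nonincreasing, and by continuity its limit is $f(x^*)$. The point $z$ is a candidate in the problem that produces $x^k$ or in the one that produces $x^{k+1}$. In both cases $f(z)\ge f(x^{k+1})\ge f(x^*)$. ∎

**Property 2.** *Under condition (2), every $d\in\mathbb R^n$ is the average of two vectors $u_\alpha$, $u_\beta$ such that*

$$H_\alpha u_\alpha=0,\qquad H_\beta u_\beta=0,\qquad Ju_\alpha=Ju_\beta=Jd .$$

*Proof.* By condition (2), the system

$$\hat Jw=0,\qquad H_\alpha w=-H_\alpha d,\qquad H_\beta w=H_\beta d$$

has a solution $w$. The rows of $\hat J$ span those of $J$, so $Jw=0$. Take $u_\alpha=d+w$ and $u_\beta=d-w$. ∎

## III. Convergence Under Linear Constraints

When all constraints are affine, regularity is not required (Ref. 1, Corollary 3.3). We treat this case first; the proof of Theorem 4.1 does not depend on it.

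**Theorem 3.1.** *If $g$ is affine and condition (2) holds, then $x^*$ solves Problem (1).*

*Proof.* Let $y$ be feasible, put $d=y-x^*$, and let $u$ be either vector from Property 2. Then $J^Eu=0$, and $\nabla g_i\,u=g_i(y)\le0$ for $i\in T$. Hence $x^k+tu$ satisfies the equalities and the inequalities indexed by $T$ for all $t>0$ and $k\ge1$. When $t$ is small and $x^k$ is near $x^*$, it also lies in $X$ and satisfies the other inequalities.

Property 1 then gives $f(x^k+tu)\ge f(x^*)$. Letting $x^k\to x^*$ along a subsequence and then $t\downarrow0$ yields $\nabla f\,u\ge0$. Averaging over the two choices of $u$ and using convexity, we obtain $f(y)-f(x^*)\ge\nabla f\,d\ge0$. ∎

## IV. Convergence Under Nonlinear Constraints

A step tangent to a curved constraint may leave the feasible region. Regularity allows us to tilt the step inward before splitting it.

**Theorem 4.1.** *Let $x^*$ be an accumulation point of the HOC iterates for the convex problem (1). If $x^*$ is regular and $\hat K_{\alpha\beta}$ has full row rank at $x^*$, then $x^*$ solves Problem (1).*

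*Proof.* By regularity, there is a vector $e$ with $J^Ee=0$ and $\nabla g_i\,e=-1$ for $i\in T$. Let $y$ be feasible, let $\varepsilon>0$, and put $d=y-x^*+\varepsilon e$. For $i\in T$, convexity gives $\nabla g_i\,(y-x^*)\le g_i(y)\le0$. Hence either vector $u$ from Property 2 satisfies

$$J^Eu=0,\qquad \nabla g_i\,u<0\quad(i\in T). \tag{3}$$

For every sufficiently small $t>0$, the point $x^*+tu$ therefore lies in the open set $\{x\in X: g_i(x)<0\text{ for all }i\}$. Fix such a $t$. For $x^k$ close enough to $x^*$, $k\ge1$, the point $x^k+tu$ lies in the same set, and $h(x^k+tu)=h(x^k)=0$. This point is thus feasible, and it shares one set of linking variables with $x^k$. By Property 1,

$$f(x^k+tu)\ge f(x^*).$$

Letting $x^k\to x^*$ along a subsequence gives $f(x^*+tu)\ge f(x^*)$. Letting $t\downarrow0$ then gives

$$\nabla f\,u\ge0. \tag{4}$$

Averaging over $u=u_\alpha,u_\beta$ yields $\nabla f\,d\ge0$. Finally, let $\varepsilon\downarrow0$ and use convexity:

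$$f(y)-f(x^*)\ge\nabla f\,(y-x^*)\ge0. \qquad ∎$$

The following remarks are supplementary. They weaken the hypotheses and address the other optimality statements of Ref. 1.

**Remark 4.2.** Regularity was used only to produce $e$, so the existence of $e$ is enough. The equation $Ju=Jd$ was used only for the equalities and the active inequalities. Theorems 3.1 and 4.1 therefore remain true if the inactive rows are deleted from $J$ before condition (2) is tested.

**Remark 4.3.** Let $C$ be the sum of the row space of $J^E$ and the convex cone generated by the $\nabla g_i$, $i\in T$. Let $C_\alpha$ and $C_\beta$ be the sums of $C$ with the row spaces of $H_\alpha$ and $H_\beta$, respectively. Theorem 4.2 of Ref. 1 states that condition (2) implies

$$C=C_\alpha\cap C_\beta. \tag{5}$$

To recover this, suppose that $c+sH_\alpha=c'+s'H_\beta$ with $c,c'\in C$. By condition (2) there is a $w$ with $Jw=0$, $H_\alpha w=s^{\mathsf T}$, and $H_\beta w=0$. Multiplying by $w$ gives $|s|^2=0$. Hence $C_\alpha\cap C_\beta\subset C$, and the reverse inclusion is immediate.

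Theorems 3.1 and 4.1 of Ref. 1 deduce optimality from Eq. (5) in place of condition (2). This deduction is valid if $g$ is affine, or if $x^*$ is regular for both Problem $\alpha$ and Problem $\beta$ at $x^*$. To see this, let $J^Eu=0$, $H_\alpha u=0$, and $\nabla g_i\,u\le0$ for $i\in T$. In the affine case, the argument of Sec. III gives $\nabla f\,u\ge0$. In the regular case, choose $e$ to satisfy $H_\alpha e=0$ as well, apply the passage from (3) to (4) to $u+\varepsilon e$, and let $\varepsilon\downarrow0$ to reach the same inequality.

Farkas's lemma, which says that a finitely generated cone equals its bipolar, now gives $-\nabla f\in C_\alpha$. Likewise $-\nabla f\in C_\beta$, so $-\nabla f\in C$ by Eq. (5). Consequently $f(y)-f(x^*)\ge\nabla f\,(y-x^*)\ge0$ for every feasible $y$. Example 2 below shows that regularity for Problem (1) alone does not suffice for this deduction.

**Remark 4.4.** Reference 1 also asserts stationarity for nonconvex problems. A precise version is as follows. *Suppose that $f$, $g$, $h$ are continuously differentiable, with no convexity or affinity assumed, and that each step finds a global minimizer. If $x^*$ is regular and condition (2) holds, then $\nabla f\,p\ge0$ for every $p$ with $J^Ep=0$ and $\nabla g_i\,p\le0$, $i\in T$.*

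Properties 1 and 2 did not use convexity, so we may follow the proof of Theorem 4.1 with $p$ in place of $y-x^*$. Only the trial points must change, in order to preserve $h$.

Let $H$ be $H_\alpha$ if $u=u_\alpha$, and $H_\beta$ if $u=u_\beta$. Regularity and condition (2) make the rows of $J^E$ and $H$ jointly independent. Choose a matrix $M$ so that $\Phi(x)=(h(x),Hx,Mx)$ has an invertible derivative $D$ at $x^*$. By the inverse function theorem,

$$S(x,t)=\Phi^{-1}\big(\Phi(x)+tDu\big)$$

is defined and continuous near $(x^*,0)$, and $S(x^*,t)=x^*+tu+o(t)$. Because $Du=(0,0,Mu)$, we have $h(S(x,t))=h(x)$ and $HS(x,t)=Hx$. The passage from (3) to (4) thus holds with $S(x,t)$ in place of $x+tu$. Averaging and letting $\varepsilon\downarrow0$ gives $\nabla f\,p\ge0$.

## V. Examples and Discussion

### A. Example Problems

In both examples $X=\mathbb R^2$, the $\alpha$-linking variable is $x_2$, and the $\beta$-linking variable is $x_1$.

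*Example 1.* Minimize $x_1^2+x_2^2$ subject to $(x_1-x_2)^2\le0$. Fixing either variable leaves a single feasible point, so HOC started at the nonoptimal point $(1,1)$ stays there. At this point $J=0$, and condition (2) holds. Thus regularity cannot simply be omitted from Theorem 4.1.

*Example 2.* Minimize $-x_1-x_2$ subject to $x_1^2+x_2^2\le1$, starting at $(0,1)$. This is the only feasible point of Problem $\alpha$ and the only solution of Problem $\beta$, so HOC stays there. The point is regular for Problem (1), and

$$C=\{0\}\times[0,\infty),\qquad C_\alpha=\{0\}\times\mathbb R,\qquad C_\beta=\mathbb R\times[0,\infty).$$

Equation (5) holds, yet the objective value is $-1$ and the minimum is $-\sqrt2$. The intermediate Theorem 4.1 of Ref. 1 therefore fails if regularity refers only to the undecomposed problem. The rank criterion is unaffected, because $\hat K_{\alpha\beta}$ is $3\times2$ here and condition (2) fails.

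### B. Discussion

A complete proof along the lines of Ref. 1 has four parts:

1. Show that $x^*$ solves Problems $\alpha$ and $\beta$ at $x^*$. This requires a limit argument in which the feasible sets vary with the iterate.
2. Verify a constraint qualification for each of these problems. Example 2 shows that this cannot be skipped.
3. Apply the multiplier theorem to each problem.
4. Use the rank condition to eliminate the multipliers of the linking variables.

The last part can be shortened, as in Remark 4.3, but doing so leaves the first three in place. The proof of Theorem 4.1 avoids them. Its limit is taken along a fixed translate of the iterates inside an open set, where continuity suffices. Regularity and the rank condition are each used once, to solve a linear system, and no separation or multiplier theorem is needed.

## VI. Conclusions

The rank condition makes every direction the average of two directions, one available in each decomposition, that have the same first-order effect on the constraints. If a direction points into the feasible region and decreases the objective, then so does at least one of the two, and the iterates cannot accumulate at that point. This proves the criterion of Ref. 1 for regular accumulation points of differentiable convex problems and, under linear constraints, without regularity.

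## References

1. Michelena, N., Papalambros, P., Park, H., and Kulkarni, D., "Hierarchical Overlapping Coordination for Large-Scale Optimization by Decomposition," *AIAA Journal*, Vol. 37, No. 7, 1999, pp. 890–896.
2. Macko, D., and Haimes, Y. Y., "Overlapping Coordination of Hierarchical Structures," *IEEE Transactions on Systems, Man, and Cybernetics*, Vol. 8, 1978, pp. 745–751.
3. Shima, T., and Haimes, Y. Y., "The Convergence Properties of Hierarchical Overlapping Coordination," *IEEE Transactions on Systems, Man, and Cybernetics*, Vol. 14, 1984, pp. 74–87.
4. Park, H., Michelena, N., Kulkarni, D., and Papalambros, P., "Convergence Criteria for Hierarchical Overlapping Coordination of Linearly Constrained Convex Design Problems," *Computational Optimization and Applications*, Vol. 18, 2001, pp. 273–293.
5. Grippo, L., and Sciandrone, M., "On the Convergence of the Block Nonlinear Gauss–Seidel Method Under Convex Constraints," *Operations Research Letters*, Vol. 26, 2000, pp. 127–136.
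6. Badea, L., and Wang, J., "An Additive Schwarz Method for Variational Inequalities," *Mathematics of Computation*, Vol. 69, 2000, pp. 1341–1354.
7. Tai, X.-C., and Tseng, P., "Convergence Rate Analysis of an Asynchronous Space Decomposition Method for Convex Minimization," *Mathematics of Computation*, Vol. 71, 2002, pp. 1105–1135.
8. Zoutendijk, G., *Methods of Feasible Directions*, Elsevier, Amsterdam, 1960.
9. Mangasarian, O. L., and Fromovitz, S., "The Fritz John Necessary Optimality Conditions in the Presence of Equality and Inequality Constraints," *Journal of Mathematical Analysis and Applications*, Vol. 17, 1967, pp. 37–47.
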